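\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,dsfont,a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathds{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\thr}{thr}

\begin{document}

\title[The price of dimension reduction for convex minimization]{The exact price of dimension reduction for the minimization of an unknown convex function in a multivariate regression model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex $\beta$-Hölder function of $d$ variables is observed with noise at $n$ random points having an unknown distribution. It depends only on $r$ unknown variables or, more generally, on $r$ unknown linear combinations of $s$ variables. We prove that the minimax rate for estimating its minimum, for estimating its value at a point and, if $r\geq2$, for minimizing it is
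\[
n^{-\frac{\beta}{2\beta+r}}+\Big(\frac{\kappa}{n}\Big)^{\frac{\beta}{2\beta+r-1}},
\]
where $\kappa\asymp\log(ed)$ in the first case and $\kappa=s\log(ed/s)$ in the second one. The upper and lower bounds match up to constants as soon as $\kappa\leq n^{1-\varepsilon}$. Neither strong convexity nor any lower bound on the influence of the active variables is assumed. The cost of not knowing them is thus a nonparametric rate in dimension $r-1$, and it is negligible if and only if $\kappa=O(n^{1/(2\beta+r)})$. Our method first estimates the active subspace by checking residuals along line segments. It then returns the barycenter of a Gibbs measure built from a local polynomial estimator.
\end{abstract}

\keywords{multivariate regression model, convex function, dimension reduction, minimax rate}
\maketitle

\section{Introduction}

Suppose that the pairs $(x_i,y_i)$ are independent, identically distributed (i.i.d.) and satisfy
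\begin{equation}\label{eq:model}
y_i=f(x_i)+\xi_i,\qquad i\in\{1,\dots,n\},
\end{equation}
where $f:\R^d\to\R$ and the law of $x_1$ are unknown and $\xi_i$ is a centered noise. Given a compact convex set $\Theta\subset\R^d$, we wish to estimate $f^*=\min_\Theta f$ and to find a point $\hat x\in\Theta$ whose optimization error $f(\hat x)-f^*$ is small.

When the statistician chooses the $x_i$'s and $f$ is smooth and strongly convex, the optimal exponents of $n$ do not involve $d$, see \cite{PT90}. Model \eqref{eq:model}, which is called a passive design, behaves differently. For strongly convex $\beta$-Hölder functions, \cite{Tsy90} showed that the optimal quadratic risk for the minimizer is of order $n^{-2(\beta-1)/(2\beta+d)}$. \cite{AGT} showed that the optimal rate for $f^*$ is $n^{-\beta/(2\beta+d)}$, with a logarithmic gap when $\beta=2$. For $d=1$, convex functions without any curvature condition were studied by \cite{CCZ}.

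These rates are too slow to be useful for large $d$ unless $f$ has some structure. The usual one is
\begin{equation}\label{eq:index}
f(x)=g(Wx),\qquad WW^\top=I_r,
\end{equation}
where $W$ is an unknown $r\times d$ matrix and $r$ is small. The row space $V$ of $W$ is called the active subspace. The starting point of the present work is the paper of \cite{AGL}, in which $W$ extracts $r$ coordinates. They select these coordinates by the method of \cite{BL08}, run a gradient descent and obtain, up to a factor of logarithmic type, the rates of an oracle who knows $W$. Their theorems require $g$ to be strongly convex and all the active partial derivatives to exceed a large constant at a known point. They also require $n$ to be at least exponential in $d$. Under such conditions the selection is exact with overwhelming probability, so that its cost does not show in the rate. This leaves open the underlying question: how much does it cost not to know $W$?

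The literature suggests two answers. For the $L^2$ loss, the cost of selecting the variables is the additive parametric term $\sqrt{r\log(d/r)/n}$, see \cite{YT15}. For a local loss, the complexity of the unknown structure enters the $r$-dimensional rate instead. Indeed, \cite{LS14} for $r=1$ and \cite{Ser26} for all $r<d$ proved that the pointwise risk under \eqref{eq:index}, with $g$ merely $\beta$-Hölder, is at least of order $(\log n/n)^{\beta/(2\beta+r)}$. Convexity is known to help. \cite{XCL} showed that it allows one to select many more variables than the bounds of \cite{CD12} permit in general, and \cite{KPS} studied the convex single-index model. These results aim at recovering $W$ and therefore need a signal strength or nondegeneracy condition.

We show that, for convex functions and $r\geq 2$, the cost lies strictly between these two answers. Let $\kappa\asymp\log(ed)$ if $W$ extracts coordinates, and $\kappa=s\log(ed/s)$ if $W$ is any matrix with at most $s\leq d$ nonzero columns. Without any condition on the curvature or on the strength of the signal, the minimax rate is
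\begin{equation}\label{eq:rate}
n^{-\frac{\beta}{2\beta+r}}+\Big(\frac{\kappa}{n}\Big)^{\frac{\beta}{2\beta+r-1}} .
\end{equation}
For instance, with two active variables and $\beta=2$, it equals $n^{-1/3}+(\log d/n)^{2/5}$.

The dimension $r-1$ has a simple explanation. If a convex function increases in some direction at a point, it keeps increasing along a whole half-line. Hence an effect of size $h^\beta$ due to an overlooked direction cannot be confined to a ball of volume $h^r$. It occupies at least a tube of volume $h^{r-1}$, where it is detectable when $nh^{2\beta+r-1}\gtrsim\kappa$. Three difficulties arise in turning this into a proof. The design density may be arbitrarily rough, so that averages over different regions cannot be compared. A union bound over all the tubes would cost a logarithm, and so would the minimization of a nonparametric estimator. Finally, the lower bound needs convex functions which really hide a variable in a tube.

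The method and the assumptions are presented in Section \ref{sec:method} and the results in Section \ref{sec:results}. They are proved in Section \ref{sec:proofs} from the lemmas of Section \ref{sec:lemmas}. Three classical tools are recalled in the Appendix.

\section{Description of the method}\label{sec:method}

For a subspace $U$ of $\R^d$, we write $P_U$ for the orthogonal projection onto $U$ and $B_U(z,\rho)$ for the closed Euclidean balls of $U$. The set of points within distance $\rho$ of $\Theta$ is denoted by $\Theta_\rho$.

The dimension $r$ of $V$ is unknown, but we are given a bound $r\leq\bar r\leq d$. The subspace $V$ belongs to one of the two following families $\cV$.
\begin{itemize}
\item[(\textbf{M1})] \textbf{Active variables.} $\cV$ is the set of coordinate subspaces of dimension between $1$ and $\bar r$. In this case we put $s=\bar r$.
\item[(\textbf{M2})] \textbf{Active directions.} For a given $s\in\{\bar r,\dots,d\}$, $\cV$ is the set of all subspaces of dimension between $1$ and $\bar r$ contained in some coordinate subspace of dimension $s$. The choice $s=d$ gives the unrestricted multi-index model.
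\end{itemize}
In both cases we set $\kappa=s\log(ed/s)$, and we suppose that $n\geq\max(\kappa,2)$.

Let $\beta>1$, $L>0$ and let $\ell$ be the largest integer strictly smaller than $\beta$. We denote by $\cF(U)$ the set of \emph{convex} functions $f:\R^d\to\R$ of class $C^\ell$ such that $f=f\circ P_U$, $|f|\leq L$ on the unit ball and
\begin{equation}\label{eq:holder}
|f(x)-T_{x'}f(x)|\leq L\|x-x'\|^\beta\quad\text{for all }x,x'\in\R^d,
\end{equation}
where $T_{x'}f$ is the Taylor polynomial of degree $\ell$ at $x'$. The union of the $\cF(U)$ over the $U\in\cV$ of dimension $r$ is denoted by $\cF_r$. For $1\leq k\leq\bar r+1$, let
\begin{equation}\label{eq:h}
h_k=\max\Big\{n^{-\frac1{2\beta+k}},\Big(\frac\kappa n\Big)^{\frac1{2\beta+k-1}}\Big\},\qquad \psi_k=h_k^\beta .
\end{equation}
These numbers are at most $1$ and nondecreasing in $k$, and $\psi_r$ has the order of \eqref{eq:rate}.

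We use three independent samples of size $n$. Splitting a single sample in three only changes the constants. The method also involves three constants $K_0,K_1,K_2$, which are fixed in the proofs.

\subsection{Estimation of the active subspace}

This step uses the first sample. We look for a convex function whose residuals are small when they are summed, with signs, over small ellipsoids placed along a segment.

Let $V',V''\in\cV$ and $E=V'+V''$. A \emph{comb} for the pair $\{V',V''\}$ is given by:
\begin{itemize}
\item an integer $N\in\{1,\dots,n\}$, a closed ellipsoid $\cB$ centered at $0$ and of full dimension in $E$, and vectors $z_0,u\in E$. They define the cells $\cB_j=z_0+ju+\cB$, $1\leq j\leq N$. We require that, for $U=V'$ and for $U=V''$, the sets $P_U\cB_1,\dots,P_U\cB_N$ be pairwise disjoint;
\item a number $\delta\in(0,1]$, teeth $z_j+\delta\cB\subset\cB_j$ and signs $\omega_j\in\{-1,0,1\}$, $1\leq j\leq N$.
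\end{itemize}
With a comb we associate the function, the counts and the threshold
\[
\phi(x)=\sum_{j=1}^N\omega_j\one\{P_Ex\in z_j+\delta\cB\},\qquad
n_U(\phi)=\#\Big\{i:\ P_Ux_i\in\bigcup_{j=1}^NP_U\cB_j\Big\},
\]
\begin{equation}\label{eq:thr}
\thr(\phi)=K_0\sqrt{(\kappa+N+\log n)\max\{n_{V'}(\phi),n_{V''}(\phi)\}} .
\end{equation}
A pair $(V',f')$, where $V'\in\cV$ and $f'\in\cF(V')$, is called \emph{admissible} if
\begin{equation}\label{eq:adm}
\Big|\sum_{i=1}^n\big(y_i-f'(x_i)\big)\phi(x_i)\Big|\leq\thr(\phi)
\end{equation}
for every $V''\in\cV$ and every comb for $\{V',V''\}$. We let $(\hat V,\tilde f)$ be an admissible pair for which $\hat r=\dim\hat V$ is minimal, and we write $\hat P=P_{\hat V}$. If there is no such pair, we take $\tilde f=0$ and any $\hat V\in\cV$. Admissibility is a semialgebraic condition on $V'$, the data and the values $f'(x_i)$, so this choice can be made universally measurable.

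Constraints such as \eqref{eq:adm} go back to \cite{Nem85}, and weights which are symmetric in two candidate structures are used by \cite{LS14}. Here the symmetry serves to avoid a logarithm. Seen from either of its two subspaces, a comb belongs to a family of complexity $\kappa+N+\log n$, and not $(\kappa+N)\log n$.

\subsection{Minimization}

We say that $\tilde f$ is \emph{flat} if there is a unit vector $v\in\hat V$ such that $|\partial_v\tilde f|\leq K_1\psi_{\hat r}$ on $\Theta_{1/2}$. We define a function $\hat g$ on $\hat P\Theta$ as follows.
\begin{itemize}
\item If $\tilde f$ is flat, then $\hat g=\tilde f$.
\item Otherwise, we tile $\hat V$ by cubes of diameter $h_{\hat r}$. On each cube meeting $\hat P\Theta$, we fit a polynomial of degree $\ell$ by least squares to the pairs $(\hat Px_i,y_i)$ of the second sample. Then $\hat g(u)$ is the projection of the fitted value at $u$ onto the interval with endpoints $\tilde f(u)\pm K_2\psi_{\hat r+1}$.
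\end{itemize}
Let $\hat g'$ be defined in the same way from the third sample. Instead of minimizing $\hat g$, we compute
\begin{equation}\label{eq:gibbs}
\hat u=\frac{\int_{\hat P\Theta}u\,\exp(-\hat g(u)/\psi_{\hat r})\,du}{\int_{\hat P\Theta}\exp(-\hat g(u)/\psi_{\hat r})\,du},
\end{equation}
where $du$ is the Lebesgue measure on the affine hull of $\hat P\Theta$. Our estimators are
\begin{equation}\label{eq:est}
\hat x=\arg\min\{\|x\|:\ x\in\Theta,\ \hat Px=\hat u\},\qquad \widehat{f^*}=\hat g'(\hat u),\qquad \hat f(x)=\hat g(\hat Px).
\end{equation}

They will be studied under the following assumptions. There, $E$ denotes any subspace of the form $V'+V''$ with $V',V''\in\cV$, so that only marginals of dimension at most $2\bar r$ are involved.

\begin{itemize}
\item[(\textbf{A1})] \textbf{Regularity.} The function $f$ belongs to $\cF(V)$ for some $V\in\cV$ of dimension $r$.
\item[(\textbf{A2})] \textbf{Noise.} For all $t\in\R$, $\E(e^{t\xi_1}\mid x_1)\leq e^{\sigma^2t^2/2}$.
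\item[(\textbf{A3})] \textbf{Density.} There are positive constants $R$, $p_m\leq1$ and $p_M$ such that, for all $E$, $P_E\Theta\subset B_E(0,R)$ and $P_Ex_1$ has a density $p_E$ on $E$ satisfying $p_E\leq p_M$ on $E$ and $p_E\geq p_m$ on $P_E\Theta_1$.
\item[(\textbf{A4})] \textbf{Tails, in Model (M2) only.} There is $a>0$ such that, for all $E$ and all $z\in E$, $p_me^{-a\|z\|^2}\leq p_E(z)\leq p_Me^{-\|z\|^2/a}$.
\end{itemize}
For example, (A3) holds in Model (M1), with constants free of $d$, if $\Theta=[-1,1]^d$ and $x_1$ is uniform on $[-2,2]^d$. Both (A3) and (A4) hold in this way if $\Theta$ is the unit ball and $x_1$ is centered Gaussian with covariance eigenvalues in a fixed compact subset of $(0,\infty)$. They remain true when the density is multiplied by any measurable function lying between two positive constants.

\section{Theoretical results}\label{sec:results}

From now on, $C$ and $c$ denote positive constants which depend only on $\bar r,\beta,L,\sigma,R,p_m,p_M,a$ and may change from line to line. The constants $K_0,K_1,K_2$ and $C_1,C_2,C_3$ depend on the same quantities but keep their values. None of them depends on $n$, $d$ or $s$.

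\begin{theorem}\label{thm:upper}\textbf{About the minimization and the minimum estimation.}
The constants $K_0,K_1,K_2$ can be chosen so that, under (A1)--(A4), the estimators defined in \eqref{eq:est} satisfy
\[
\E\big(f(\hat x)-f^*\big)+\E\big|\widehat{f^*}-f^*\big|+\sup_{x\in\Theta}\E\big|\hat f(x)-f(x)\big|
\leq C\Big[n^{-\frac{\beta}{2\beta+r}}+\Big(\frac{\kappa}{n}\Big)^{\frac{\beta}{2\beta+r-1}}\Big].
\]
\end{theorem}

The next result shows that both terms are necessary, even if $r$ and the laws of the design and of the noise are known.

\begin{theorem}\label{thm:lower}\textbf{About the optimality of the rate.}
Consider Model (M1) or (M2), with $x_1\sim\mathcal N(0,I_d)$ and $\xi_1\sim\mathcal N(0,\sigma^2)$ independent. Assume that $\Theta$ contains the unit ball. Let $1\leq r\leq\bar r$, $\varepsilon\in(0,1)$ and $\kappa'=\min(\kappa,n^{1-\varepsilon})$. There are $c_\varepsilon>0$ and $n_0$, depending only on $\varepsilon,\bar r,\beta,L,\sigma$, such that for $n\geq n_0$ each of the quantities
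\[
\inf_{T}\sup_{f\in\cF_r}\E|T-f^*|,\qquad \inf_T\sup_{f\in\cF_r}\E|T-f(0)|\qquad\text{and, if }r\geq2,\qquad \inf_{\hat x}\sup_{f\in\cF_r}\E\big(f(\hat x)-f^*\big)
\]
is at least
\[
c_\varepsilon\Big[n^{-\frac{\beta}{2\beta+r}}+\Big(\frac{\kappa'}{n}\Big)^{\frac{\beta}{2\beta+r-1}}\Big].
\]
The infima are over all estimators with values in $\R$ and in $\Theta$, respectively.
\end{theorem}

Hence the oracle rate $n^{-\beta/(2\beta+r)}$ is attainable if and only if $\kappa=O(n^{1/(2\beta+r)})$. This reads $\log d=O(n^{1/(2\beta+r)})$ for active variables and $d=O(n^{1/(2\beta+r)})$ in the unrestricted multi-index model. Theorem \ref{thm:upper} rests on the following property of the first step.

\begin{theorem}\label{thm:subspace}\textbf{About the active subspace estimation.}
Under (A1)--(A3) and for $K_0$ large enough, with probability at least $1-2/n$,
\[
\hat r\leq r\qquad\text{and}\qquad \sup_{x\in\Theta}\dist\big(\nabla f(x),\hat V\big)\leq C\psi_r .
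\]
\end{theorem}

In Model (M1), every variable $j$ with $\sup_\Theta|\partial_jf|>C\psi_r$ is therefore selected. Note that the bound concerns derivatives and is uniform in $x$, although for small $\kappa$ it has the order of the error made on a single value of $f$.

\begin{remark}
For fixed $d$, Theorem \ref{thm:upper} removes the strong convexity, the distinguishability condition and the Lambert factor from the result of \cite{AGL} on $f^*$, and it allows an arbitrary $W$. It also shows that convexity removes the logarithmic price found by \cite{LS14} and \cite{Ser26}. Since the minimizer need not be unique, we assess $\hat x$ by its optimization error. If $g$ is $\alpha$-strongly convex and $x^*$ minimizes $f$ on $\Theta$, we get $\E\|W(\hat x-x^*)\|^2\leq C\psi_r/\alpha$. For $\beta=2$ and fixed $d$ this is the optimal order. For $\beta>2$, strong convexity permits faster rates for the location, which we do not seek here.
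\end{remark}

\begin{remark}
Our results are statistical. The first step searches over all of $\cV$, and we do not claim that it can be computed efficiently. The method uses $\beta$, $s$ and the constants of the assumptions, but neither $r$ nor the design density.
\end{remark}

\section{Proofs}\label{sec:proofs}

By \eqref{eq:holder}, $|T_0f|\leq2L$ on the unit ball for $f\in\cF(U)$. Therefore
\begin{equation}\label{eq:growth}
|f(x)|\leq C(1+\|P_Ux\|)^\beta .
\end{equation}
Under (A3), the losses of Theorem \ref{thm:upper} are thus bounded by $C$, and by convexity so is $\sup_\Theta\|\nabla f\|$. If $h_{\bar r+1}$ exceeds a positive constant then so does $\psi_r$, and the bounds of Theorems \ref{thm:upper} and \ref{thm:subspace} are trivial. The inequality $\hat r\leq r$ follows in all cases from Lemma \ref{lem:noise}. In Sections \ref{sec:p1} and \ref{sec:p2} we may thus assume that $h_{\bar r+1}\leq h_0$, where $h_0\leq1/2$ is the constant of Lemma \ref{lem:counts}.

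\subsection{Proof of Theorem \ref{thm:subspace}}\label{sec:p1}

Let $\Omega$ be the intersection of the events of Lemmas \ref{lem:noise} and \ref{lem:counts}. It depends on the first sample only and has probability at least $1-2/n$. We work on $\Omega$. The pair $(V,f)$ is admissible, hence $\hat r\leq r$. Put
\begin{equation}\label{eq:notation}
E=V+\hat V,\qquad D=f-\tilde f,\qquad \Delta(x)=\max\big\{\dist(\nabla f(x),\hat V),\ \dist(\nabla\tilde f(x),V)\big\}.
\end{equation}
The functions $D$ and $\Delta$ are continuous and depend on $P_Ex$ only. Since both $(V,f)$ and $(\hat V,\tilde f)$ are admissible,
\begin{equation}\label{eq:basic}
\Big|\sum_{i=1}^nD(x_i)\phi(x_i)\Big|\leq2\thr(\phi)\quad\text{for every comb for }\{V,\hat V\}.
\end{equation}
Lemma \ref{lem:segment} deduces from \eqref{eq:basic} that $|D|$ cannot be large on half of a segment. We now show that a large value of $\Delta$ produces such a segment.

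Let $x\in E$ and $q\in(0,1]$ be such that $p_E\geq q$ on $B_E(x,1/4)$. We claim that
\begin{equation}\label{eq:claim}
\Delta(x)\leq C\psi_r\Big(\frac{1+\|x\|}{q}\Big)^\beta .
\end{equation}
We may assume $\Delta(x)>0$. Let $\gamma=\beta(r+1)+1$. As in the point selection arguments of elliptic regularity theory, let $z$ maximize $y\mapsto\Delta(y)(1/4-\|y-x\|)^\gamma$ on $B_E(x,1/4)$, and put $2\rho=1/4-\|z-x\|>0$. Then
\begin{equation}\label{eq:pick}
\Delta(x)\leq(8\rho)^\gamma\Delta(z)\qquad\text{and}\qquad\Delta\leq2^\gamma\Delta(z)\ \text{ on }B_E(z,\rho).
\end{equation}
Assume that $\Delta(z)=\dist(\nabla f(z),\hat V)$. The other case is obtained by exchanging the roles of $(V,f)$ and $(\hat V,\tilde f)$. There is a unit vector $e\in E\cap\hat V^\perp$ such that $\partial_ef(z)=\Delta(z)$. Let $v=P_Ve/\|P_Ve\|$. The function $\tilde f$ is constant in the direction $e$. The convex function $\lambda\mapsto f(z+\lambda v)$ has slope at least $\Delta(z)/\|P_Ve\|$ on $[0,\infty)$. Hence, for every $\lambda\geq0$,
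\[
D\big(z+\tfrac\rho2e+\lambda v\big)-D(z+\lambda v)=f\big(z+\lambda v+\tfrac\rho2\|P_Ve\|v\big)-f(z+\lambda v)\geq\tfrac\rho2\Delta(z).
\]
Put $\tau=\rho\Delta(z)/4$ and $\eta=2^{-\gamma-6}\rho$. For at least one of the two points $z'\in\{z,z+\rho e/2\}$, the set of $\lambda\in[0,2\eta]$ such that $|D(z'+\lambda v)|\geq\tau$ has measure at least $\eta$. Moreover $B_E(z',4\eta)\subset B_E(z,\rho)$, and on this ball $\Delta\leq2^\gamma\Delta(z)=\tau/(16\eta)$. Lemma \ref{lem:segment}(a) with $k=r$ gives
\[
\rho\Delta(z)\leq C\psi_r\Big(\frac{1+\|x\|}{q}\Big)^\beta\rho^{-\beta(r+1)}.
\]
By \eqref{eq:pick} and the choice of $\gamma$, this proves \eqref{eq:claim}.

Using (A3), and then (A4) in Model (M2), we obtain a constant $C_2$ such that
\begin{align}
\Delta(x)&\leq C_2\psi_r&&\text{for all }x\in\Theta_{3/4},\label{eq:D1}\\
\Delta(x)&\leq C_2\psi_r\,e^{C_2\|x\|^2}&&\text{for all }x\in E,\text{ in Model (M2)}.\label{eq:D2}
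\end{align}
The theorem follows from \eqref{eq:D1}.\qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:p2}

Since the losses are bounded and $2/n\leq C\psi_r$, we fix a first sample in $\Omega$. We keep the notation \eqref{eq:notation}.

\medskip\noindent\emph{Step 1: uniform bounds for $\tilde f$.} We prove that, for some $C_3$ which does not depend on $K_1$ or $K_2$,
\begin{equation}\label{eq:sup}
\sup_\Theta|D|\leq
\begin{cases}
C_3\psi_{r+1}&\text{in all cases},\\
C_3\psi_r&\text{if }\hat r<r,\\
C\psi_r&\text{if $\tilde f$ is flat}.
\end{cases}
\end{equation}
Let $z\in P_E\Theta$ and $M=|D(z)|$. We may assume $M\geq4C_2\psi_r$. By \eqref{eq:D1}, Lemma \ref{lem:segment}(b) applies with $\eta=1/16$, $q=p_m$, $\tau=M$ and $k=r+1$. It also applies with $k=r$ if $\hat r<r$. This gives the first two lines.

Let now $\tilde f$ be flat in the direction $v$, and assume also that $M\geq4K_1\psi_r$. The function $F(\lambda)=f(z+\lambda v)-\tilde f(z)$ is convex and $|F(0)|=M$. We claim that $|F|\geq M/2$ on a subinterval of $[-1/2,1/2]$ of length $1/8$. There are three cases.
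\begin{itemize}
\item If $F(0)=M$, then $F\geq M$ on one side of $0$.
\item If $F(0)=-M$ and $F(1/8)\leq-M/2$, then $F\leq-M/2$ on $[0,1/8]$.
\item If $F(0)=-M$ and $F(1/8)>-M/2$, then $F(\lambda)\geq-M+4M\lambda\geq M/2$ on $[3/8,1/2]$.
\end{itemize}
On this subinterval, $|D(z+\lambda v)|\geq M/2-K_1\psi_r\geq M/4$. We apply Lemma \ref{lem:segment}(a) at its left endpoint, with $\eta=1/16$, $q=p_m$, $\tau=M/4$ and $k=r$. This gives the third line.

\medskip\noindent\emph{Step 2: pointwise bounds for $\hat g$.} We prove the following. There is a convex function $G$ on $\hat V$ such that
\begin{equation}\label{eq:G}
|f(x)-G(\hat Px)|\leq C\psi_r\quad\text{for all }x\in\Theta .
\end{equation}
Moreover, there is an event $\Omega'$, determined by the design of the second sample and of probability at least $1-C\psi_r$, on which
\begin{equation}\label{eq:ghat}
|\hat g(u)-G(u)|\leq C\psi_r+|\zeta(u)|\quad\text{and}\quad\E\big(e^{|\zeta(u)|/\psi_{\hat r}}\,\big|\,\text{design}\big)\leq C\quad\text{for all }u\in\hat P\Theta ,
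\end{equation}
for some random function $\zeta$.

If $\hat r<r$ or if $\tilde f$ is flat, we take $G=\tilde f$ and $\zeta=0$. Then \eqref{eq:G} comes from \eqref{eq:sup}, and $|\hat g-\tilde f|\leq K_2\psi_r$ by construction.

Assume now that $\hat r=r$ and that $\tilde f$ is not flat. We take for $G$ the restriction of $f$ to $\hat V$, and we write $h=h_r$. If $e\in V^\perp$ is a unit vector, \eqref{eq:D1} gives $|\partial_{\hat Pe}\tilde f|=|\partial_e\tilde f|\leq C_2\psi_r$ on $\Theta_{1/2}$. Since $\tilde f$ is not flat, $\|\hat Pe\|\leq\theta$, where $\theta=C_2/K_1$. The spaces $V$ and $\hat V$ have the same dimension, so the sine of their largest principal angle is at most $\theta$, and
\begin{equation}\label{eq:angle}
\|P_Ve\|\leq\theta\|e\|\quad\text{for all }e\in\hat V^\perp .
\end{equation}
We choose $K_1$ so that $\theta\leq1/2$ and, in Model (M2), $2C_2\theta^2(\bar r+1)\leq1/(2a)$.

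Let $b(x)=f(x)-G(\hat Px)$. In Model (M1), \eqref{eq:angle} forces $\hat V=V$, so $b=0$. In Model (M2), write $P_Ex=u+e$ with $u=\hat Px$, and suppose that $\|u\|\leq R+1$. Since $e\perp\hat V$ and $\nabla f=\nabla f\circ P_V$, we deduce from \eqref{eq:D2} and \eqref{eq:angle} that
\[
|b(x)|\leq\|e\|\sup_{0\leq t\leq1}\Delta\big(P_V(u+te)\big)\leq C\psi_r\|e\|\exp\big(2C_2\theta^2\|e\|^2\big).
\]
This proves \eqref{eq:G}, because $\|e\|\leq R$ for $x\in\Theta$. With (A4), it also shows that every cube $Q$ of the tiling which meets $\hat P\Theta$ satisfies
\begin{equation}\label{eq:moments}
\E\big(\one_Q(\hat Px_1)\,|b(x_1)/\psi_r|^j\big)\leq Ch^r,\qquad1\leq j\leq r+1 .
\end{equation}

Let $u_Q$ be the center of $Q$ and let $\boldsymbol m(u)$ be the vector of monomials of degree at most $\ell$ in $(u-u_Q)/h$. Put $u_i=\hat Px_i$. Let $\Omega'$ be the event on which, for all these cubes,
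\begin{equation}\label{eq:cubes}
\sum_{u_i\in Q}\boldsymbol m(u_i)\boldsymbol m(u_i)^\top\succeq cnh^rI\qquad\text{and}\qquad\sum_{u_i\in Q}\big(1+|b(x_i)|/\psi_r\big)\leq Cnh^r .
\end{equation}
By (A3) and \eqref{eq:moments}, we can choose $c$ and $C$ so that the expectations of the two sums satisfy \eqref{eq:cubes} with $2c$ and $C/2$. Each scalar summand has absolute moments of orders $2$ and $r+1$ bounded by a constant times $h^r$, and $nh^r\geq\psi_r^{-2}$. By the Rosenthal and Markov inequalities of order $r+1$, \eqref{eq:cubes} fails for a given cube with probability at most $C(nh^r)^{-(r+1)/2}\leq C\psi_r^{r+1}$. There are at most $Ch^{-r}\leq C\psi_r^{-r}$ cubes, so $\PP(\Omega')\geq1-C\psi_r$.

On $\Omega'$, the fitted value at $u\in Q$ is $\sum_{u_i\in Q}w_i(u)y_i$. The weights satisfy $|w_i(u)|\leq C/(nh^r)$ and reproduce the polynomials of degree $\ell$. Since $y_i=G(u_i)+b(x_i)+\xi_i$, it follows from \eqref{eq:holder} and \eqref{eq:cubes} that the fitted value is within $C\psi_r+|\zeta(u)|$ of $G(u)$, where $\zeta(u)=\sum_{u_i\in Q}w_i(u)\xi_i$. Given the design, $\zeta(u)$ is sub-Gaussian with variance factor at most $C/(nh^r)\leq C\psi_r^2$.

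Finally, we take $K_2=C_3$. If $u=\hat Px$ with $x\in\Theta$, then by \eqref{eq:sup} the interval onto which we project contains $f(x)$. The projection does not increase the distance to $f(x)$, and \eqref{eq:ghat} follows from \eqref{eq:G}.

\medskip\noindent\emph{Step 3: conclusion.} By \eqref{eq:G}, \eqref{eq:ghat} and the boundedness of the loss outside $\Omega'$, $\E|\hat f(x)-f(x)|\leq C\psi_r$ for every $x\in\Theta$. Lemma \ref{lem:gibbs}, applied given the design with $\lambda=\psi_{\hat r}\leq\psi_r$, yields
\[
\E\big(f(\hat x)-f^*\big)\leq\E\Big(G(\hat u)-\min_{\hat P\Theta}G\Big)+C\psi_r\leq C\psi_r .
\]
The third sample is independent of $\hat x$, so the pointwise bound for $\hat g'$ gives $\E|\widehat{f^*}-f(\hat x)|\leq C\psi_r$. Adding the last two inequalities concludes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

In this proof the constants depend only on $\varepsilon,\bar r,\beta,L,\sigma$. Fix an integer $J\geq(2\beta+r)/(\beta\varepsilon)$. Let $m\in\{r-1,r\}$ and let $G_0,G_1$ be the functions of Lemma \ref{lem:pair}. Let $h\in(0,1]$, and let $w$ be either $0$ or a unit vector whose first $m$ coordinates vanish. For $\nu\in\{0,1\}$, put
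\[
f_{\nu,w}(x)=c_0h^\beta G_\nu(z,w^\top x),\qquad\text{where }z=(x^{(1)},\dots,x^{(m)})/h .
\]
The linear map $x\mapsto(z,w^\top x)$ has norm at most $1/h$. By Lemma \ref{lem:pair}(i), for $c_0$ small enough, $f_{\nu,w}$ belongs to $\cF(U)$, where $U$ is spanned by $w$ and the first $m$ coordinate vectors.

By Lemma \ref{lem:pair}(ii) and since $\Theta$ contains the unit ball, $f^*_{\nu,w}=c_0h^\beta\min G_\nu$. As $G_\nu$ is even and convex in its last argument, $f_{\nu,w}(x)\geq c_0h^\beta G_\nu(z,0)$. Thus, for all $w,w'$, the losses of any decision under $f_{0,w}$ and under $f_{1,w'}$ add up to at least $c_0\varrho h^\beta$. This holds for the first two losses, and for the third one if $m\geq1$. Consequently, the minimax risk is at least $c_0\varrho h^\beta/4$ as soon as, for some prior on $w$, the two resulting laws of the sample are at total variation distance at most $1/2$.

\medskip\noindent\emph{The first term.} Take $m=r$, $w=0$ and $h=(c_1/n)^{1/(2\beta+r)}$. Since $G_1-G_0$ is bounded with compact support, the Kullback--Leibler divergence between the two laws is at most $Cnh^{2\beta+r}=Cc_1$. Pinsker's inequality concludes for $c_1$ small.

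\medskip\noindent\emph{The second term.} Take $m=r-1$ and $h=(c_1\kappa'/n)^{1/(2\beta+r-1)}$ with $c_1\leq1$. Then $h\leq n^{-\varepsilon/(2\beta+r)}$.

Let $s'=1$ in Model (M1) and $s'=s-m$ in Model (M2). Among the last $d-m$ coordinates, form $s'$ disjoint blocks of size $M=\lfloor(d-m)/s'\rfloor$. Under our prior, $w$ has one nonzero entry $\pm1/\sqrt{s'}$ in each block, and the positions and signs are independent and uniform. Then $f_{\nu,w}\in\cF_r$ and $s'\log(eM)\geq c\kappa$. For all $t\in\R$,
\[
1+\frac{\cosh t-1}{M}\leq\exp\Big(\frac{2t^2}{\log(eM)}\Big).
\]
Indeed, the left-hand side is at most $e^{|t|}$, which suffices if $|t|\geq\frac12\log(eM)$. Otherwise we use $\cosh t-1\leq t^2e^{|t|}/2$. If $w'$ is an independent copy of $w$, it follows that $\E\exp(t\,w^\top w')\leq\exp(Ct^2/\kappa)$. Integrating over a Gaussian $t$ gives
\begin{equation}\label{eq:overlap}
\E\exp\big(\lambda(w^\top w')^2\big)\leq(1-C\lambda/\kappa)^{-1/2}\qquad\text{for }0\leq\lambda<\kappa/C .
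\end{equation}

Write $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and replace $y$ by $(y-c_0h^\beta\langle z\rangle^\beta)/\sigma$. The noise is now standard Gaussian, with density $\varphi$, and the regression function is $H_\nu(z,w^\top x)$, where
\[
H_\nu(z,t)=c_0\sigma^{-1}h^\beta\big(G_\nu(z,t)-\langle z\rangle^\beta\big).
\]
Next, we set $H_\nu(z,t)$ to zero for $|t|>\log n$. This changes the law of the sample by at most $n\PP(|Z|>\log n)=o(1)$ in total variation, where $Z\sim\mathcal N(0,1)$. For large $n$, Lemma \ref{lem:pair}(iii) gives
\begin{equation}\label{eq:H}
|H_\nu|\leq1,\qquad\sup_z\E|H_\nu(z,Z)|^{J+1}\leq Ch^{\beta(J+1)},\qquad\E H_\nu(z,w^\top x)^2\leq Ch^{2\beta+m},
\end{equation}
where the last expectation is over $x\sim\mathcal N(0,I_d)$. By Lemma \ref{lem:pair}(iv), and because $G_0=G_1$ where we truncated, $H_0(z,Z)$ and $H_1(z,Z)$ have the same first $J$ moments for each $z$.

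Let $\mathbb Q_\nu$ be the law of a pair $(x,y)$ such that $x\sim\mathcal N(0,I_d)$ and, given $x$, $y$ has the density $\pi_\nu(y|z)=\E\varphi(y-H_\nu(z,Z))$. We have $\pi_\nu(y|z)\geq\varphi(y)e^{-|y|-1/2}$. On $[-1,1]$, the derivatives of $t\mapsto\varphi(y-t)$ of order at most $J+1$ are bounded by $C\varphi(y)e^{2|y|}$. A Taylor expansion of order $J$, the equality of moments and \eqref{eq:H} give
\[
\chi^2(\mathbb Q_0,\mathbb Q_1)\leq Ch^{2\beta(J+1)}\leq Cn^{-2}.
\]
The total variation distance between $\mathbb Q_0^{\otimes n}$ and $\mathbb Q_1^{\otimes n}$ is therefore $o(1)$.

It remains to compare each mixture with $\mathbb Q_\nu^{\otimes n}$. The law $\PP_{\nu,w}$ of one observation has the density $1+\Lambda(z,y,w^\top x)$ with respect to $\mathbb Q_\nu$, where
\[
\Lambda(z,y,t)=\frac{\varphi(y-H_\nu(z,t))-\pi_\nu(y|z)}{\pi_\nu(y|z)} .
\]
The variance of $\varphi(y-H_\nu(z,Z))$ is at most $C\varphi(y)^2e^{4|y|}\,\E H_\nu(z,Z)^2$. With \eqref{eq:H}, this shows that $\E_{\mathbb Q_\nu}\Lambda^2\leq Ch^{2\beta+m}$. Under $\mathbb Q_\nu$, the pair $(w^\top x,w'^\top x)$ is independent of $(z,y)$. As a function of $t$, $\Lambda$ is even and centered, so its Hermite expansion contains only the degrees $2,4,\dots$. Hence
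\[
0\leq\E_{\mathbb Q_\nu}\big[\Lambda(z,y,w^\top x)\Lambda(z,y,w'^\top x)\big]\leq Ch^{2\beta+m}(w^\top w')^2 .
\]
Since $nh^{2\beta+m}\leq c_1\kappa$, \eqref{eq:overlap} yields
\[
1+\chi^2\big(\E_w\PP_{\nu,w}^{\otimes n},\mathbb Q_\nu^{\otimes n}\big)\leq\E\exp\big(Cc_1\kappa(w^\top w')^2\big)\leq(1-Cc_1)^{-1/2}.
\]
For $c_1$ small, each mixture is within $1/10$ of $\mathbb Q_\nu^{\otimes n}$ in total variation. The triangle inequality concludes the proof for $n$ large.\qed

\section{Technical lemmas}\label{sec:lemmas}

The first three lemmas concern the first sample and assume (A1)--(A3). For $k\leq\bar r+1$, we write $\kappa_k=nh_k^{2\beta+k-1}$. By \eqref{eq:h}, $\kappa_k=\max\{n^{1/(2\beta+k)},\kappa\}$, so that
\begin{equation}\label{eq:kappa}
s\leq\kappa_k\leq n\qquad\text{and}\qquad\kappa+1/h_k+\log n\leq C\kappa_k .
\end{equation}

\begin{lemma}\label{lem:noise}
If $K_0$ is large enough, then $(V,f)$ is admissible with probability at least $1-1/n$.
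\end{lemma}

\begin{proof}
We condition on the design and fix $N$. Consider the combs with $N$ cells for all the pairs $\{V,V''\}$, $V''\in\cV$. The sets $I_j=\{i:P_Vx_i\in P_V\cB_j\}$ are disjoint and their union has $n_V(\phi)$ elements. In coordinates of $V$, $P_V\cB=\{z:z^\top Az\leq1\}$ for some $r\times r$ matrix $A$. The tuple $(I_1,\dots,I_N)$ is thus determined by the signs of $nN$ polynomials of degree $3$ in the $r^2+2r$ entries of $(A,P_Vz_0,P_Vu)$. By Lemma \ref{lem:warren}, it takes at most $n^C$ values.

Let us fix this tuple, the signs $\omega_j$ and a set of $\min(2s,d)$ coordinates supporting $V+V''$. There are at most $\exp(C(\kappa+N+\log n))$ choices. For the combs compatible with one of them,
\[
\sum_{i=1}^n\xi_i\phi(x_i)=\sum_{j=1}^N\sum_{i\in I_j}\omega_j\xi_i\,\one\{\|Mx_i-b_j\|^2\leq1\},
\]
where $b_j\in\R^{2\bar r}$ and $M$ is a $2\bar r\times d$ matrix supported on the chosen columns. There are $p\leq C(s+N)$ real parameters, and each index $i$ is involved in a single quadratic inequality. If the corresponding class of subsets of $\bigcup_jI_j$ shatters $l\geq p$ indices, Lemma \ref{lem:warren} gives $2^l\leq(16el/p)^p$. Its VC dimension is therefore at most $C(s+N)$. By Lemma \ref{lem:chain}, with probability at least $1-2e^{-t}$, all these sums are bounded in absolute value by $C\sigma\sqrt{(s+N+t)\,n_V(\phi)}$. We take for $t$ a large multiple of $\kappa+N+\log n$ and use a union bound over the choices and over $N$.
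\end{proof}

\begin{lemma}\label{lem:counts}
Let $\mathcal A$ be the class of sets $\{x:\|Mx-b\|\leq1\}$, where $b\in\R^{2\bar r}$ and $M$ is a $2\bar r\times d$ matrix with at most $2s$ nonzero columns. There is a constant $h_0\in(0,1/2]$ such that, if $h_{\bar r+1}\leq h_0$, the following holds with probability at least $1-1/n$. For all $k\leq\bar r+1$ and all $A\in\mathcal A$ with $\PP(x_1\in A)\geq h_k^{k+1}$,
\[
\tfrac n2\,\PP(x_1\in A)\leq\#\{i:x_i\in A\}\leq2n\,\PP(x_1\in A).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:warren} and a union over the supports of $M$, the logarithm of the number of traces of $\mathcal A$ on $2n$ points is at most $2\kappa+Cs\log(en/s)$. The function $t\mapsto t\log(en/t)$ is increasing on $(0,n]$. By \eqref{eq:kappa}, the number $\epsilon_n$ of Lemma \ref{lem:vc} thus satisfies, for each $k$,
\[
\epsilon_n\leq C\,\frac{\kappa_k}n\log\frac{en}{\kappa_k}\leq Ch_k^{2\beta+k-1}\log(e/h_k).
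\]
As $\beta>1$, this is at most $h_k^{k+1}/4$ when $h_0$ is small. Lemma \ref{lem:vc} gives the result.
\end{proof}

The next lemma is the core of the upper bound.

\begin{lemma}\label{lem:segment}
Assume that $h_{\bar r+1}\leq h_0$ and that the events of Lemmas \ref{lem:noise} and \ref{lem:counts} hold. We use the notation \eqref{eq:notation}. Let $k\in\{r,r+1\}$, $z\in E$, $\eta,q\in(0,1]$ and $\tau>0$ be such that
\[
p_E\geq q\quad\text{and}\quad\Delta\leq\frac{\tau}{16\eta}\qquad\text{on }B_E(z,4\eta).
\]
Assume that one of the following conditions holds.
\begin{itemize}
\item[(a)] For some unit vector $v\in V\cup\hat V$, the set $S=\{\lambda\in[0,2\eta]:|D(z+\lambda v)|\geq\tau\}$ has Lebesgue measure at least $\eta$.
\item[(b)] $\hat r<k$ and $|D(z)|\geq\tau$.
\end{itemize}
Then
\[
\tau\leq C\psi_k\Big(\frac{1+\|z\|}{q\,\eta^{k+1}}\Big)^\beta .
\]
\end{lemma}

\begin{proof}
Write $h=h_k$ and let $C_1\geq1$ be a constant to be chosen below. The result is obvious if $\tau\leq8Lh^\beta$. It follows from \eqref{eq:growth} if $q\eta^{k+1}\leq C_1h$. We exclude these two cases, so that in particular $h\leq\eta$. Consider the ellipsoid
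\[
\cB=\big\{he_0+\eta e_1+\eta e_2:\ e_0\in E,\ e_1\in E\cap V^\perp,\ e_2\in E\cap\hat V^\perp,\ \|e_0\|^2+\|e_1\|^2+\|e_2\|^2\leq1\big\}.
\]
For $U\in\{V,\hat V\}$, the spaces $U$ and $E\cap U^\perp$ have dimension at most $k$, and
\begin{equation}\label{eq:incl}
B_E(0,h)\cup B_{E\cap U^\perp}(0,\eta)\subset\cB\subset B_E(0,2\eta).
\end{equation}
Every fiber of $2\cB$ above a point of $P_U\cB$ contains a ball of radius $\eta$ of $E\cap U^\perp$. Measuring volumes in $U$ and in $E$ respectively, we get
\begin{equation}\label{eq:proj}
\vol(P_U\cB)\leq C\eta^{-k}\vol(\cB).
\end{equation}

\emph{The teeth.} Let $y\in B_E(z,2\eta)$ satisfy $|D(y)|\geq\tau$. On $B_E(y,h)$ we have $|D-T_yD|\leq2Lh^\beta\leq\tau/4$. Let $\tau'\geq\tau$ be the maximum of $|T_yD|$ on this ball. By equivalence of norms on polynomials of degree $\ell$, $T_yD$ is $(C\tau'/h)$-Lipschitz there. Hence, for some constant $\delta\in(0,1)$, there are a sign $\omega$ and a ball $B_E(y',\delta h)\subset B_E(y,h)$ on which $\omega T_yD\geq\tau'/2$, and thus $\omega D\geq\tau/4$.

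By \eqref{eq:incl}, $y'+\delta\cB\subset y+\cB\subset B_E(z,4\eta)$. In a direction of $V^\perp$ or of $\hat V^\perp$, one of $f$ and $\tilde f$ is constant and the slope of the other is at most $\Delta$ in absolute value. Moving successively by $\delta\eta e_1$ and $\delta\eta e_2$ thus changes $D$ by at most $\tau/8$. We obtain
\begin{equation}\label{eq:tooth}
\omega D\geq\tau/8\quad\text{on }y'+\delta\cB .
\end{equation}

\emph{The comb.} We build a comb for $\{V,\hat V\}$ with $N\leq1/h$ cells contained in $B_E(z,4\eta)$. Among them, $N'\geq N/3$ carry a tooth and a sign satisfying \eqref{eq:tooth}, and the others have the sign $0$. It will also satisfy
\begin{equation}\label{eq:vol}
\vol(\cB)\geq c\,\eta^kh^k\qquad\text{and}\qquad N'\vol(\cB)\geq c\,\eta^{k+1}h^{k-1}.
\end{equation}

In case (b), we take the single cell $z+\cB$. By \eqref{eq:incl} with $U=\hat V$, $\vol(\cB)\geq c\eta^kh^{k-1}$, which gives \eqref{eq:vol}.

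In case (a), let $l=\max\{t:tv\in\cB\}\geq h$. By averaging over $\lambda_0$, some progression $\lambda_0+9l\mathbb Z$ meets $S$ in $N'\geq\eta/(9l)$ points. The cells are the sets $z+\lambda v+\cB$, for the $N$ points $\lambda$ of this progression which lie in $[0,2\eta]$. We have $N\leq1+2\eta/(9l)\leq\min(3N',1/h)$.

Suppose that the projections on $U\in\{V,\hat V\}$ of the cells of $\lambda$ and $\lambda'$ intersect. Then $(\lambda-\lambda')v\in2\cB+e$ for some $e\in E\cap U^\perp$. By \eqref{eq:incl}, $\|e\|\leq6\eta$, and hence $e\in6\cB$. Thus $|\lambda-\lambda'|\leq8l$ and $\lambda=\lambda'$. We have therefore defined a comb.

Let $U$ be one of the two spaces which contains $v$. The ellipsoid $\cB$ contains $\pm lv$, $B_U(0,h)$ and $B_{E\cap U^\perp}(0,\eta)$. So $\vol(\cB)\geq c\,l\,h^{k-1}\eta^k$, and \eqref{eq:vol} follows.

\emph{The comparison.} The point $P_Ex_1$ falls in a given tooth with probability at least $q\delta^{2k}\vol(\cB)$. By \eqref{eq:vol}, this is at least $h^{k+1}$ if $C_1$ is large enough. Lemma \ref{lem:counts} therefore applies to the cylinders above the teeth, and also to the larger cylinders $\{x:P_Ux\in P_U\cB_j\}$. On the one hand, \eqref{eq:tooth} gives
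\[
\sum_{i=1}^nD(x_i)\phi(x_i)\geq c\,\tau\,nq\,N'\vol(\cB).
\]
On the other hand, $p_U\leq p_M$, \eqref{eq:proj} and \eqref{eq:kappa} give
\[
\thr(\phi)^2\leq C\kappa_k\,n\,\eta^{-k}N'\vol(\cB).
\]
By \eqref{eq:basic} and \eqref{eq:vol},
\[
\tau^2\leq\frac{C\kappa_k}{nq^2\eta^kN'\vol(\cB)}\leq\frac{C\kappa_k}{nh^{k-1}q^2\eta^{2k+1}}=\frac{C\psi_k^2}{q^2\eta^{2k+1}} .
\]
This implies the result since $\beta>1$.
\end{proof}

Gibbs measures were used to minimize a convex function by \cite{KV06}, and to minimize a function uniformly close to a convex one by \cite{BLNR}. The point of the next lemma is that a pointwise bound on the error is enough.

\begin{lemma}\label{lem:gibbs}
Let $G$ be continuous and convex on a compact convex set $\mathcal K$ of dimension $m$, and let $\lambda>0$. Let $\hat g$ and $\zeta$ be measurable random functions on $\mathcal K$, with $\hat g$ bounded. Assume that $|\hat g-G|\leq b+|\zeta|$ for some number $b$, and that $\E e^{|\zeta(u)|/\lambda}\leq A$ for each $u\in\mathcal K$. Then the barycenter $\hat u$ of the probability measure $\pi(du)\propto e^{-\hat g(u)/\lambda}du$ on $\mathcal K$ satisfies
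\[
\E G(\hat u)-\min_{\mathcal K}G\leq4b+2\lambda(m\log2+2\log A).
\]
\end{lemma}

\begin{proof}
We may assume that $\min G=G(u^*)=0$. Put $Z(\lambda)=\int_{\mathcal K}e^{-G/\lambda}$. Since $G((u+u^*)/2)\leq G(u)/2$, a change of variables gives $Z(2\lambda)\leq2^mZ(\lambda)$. By Jensen's inequality,
\[
\frac{G(\hat u)}{2\lambda}\leq\log\int e^{G/(2\lambda)}d\pi\leq\frac{2b}\lambda+\log\int_{\mathcal K}e^{-G/(2\lambda)+|\zeta|/\lambda}-\log\int_{\mathcal K}e^{-G/\lambda-|\zeta|/\lambda}.
\]
By concavity, the first logarithm on the right has expectation at most $\log(AZ(2\lambda))$. The second one is at least $\log Z(\lambda)-Z(\lambda)^{-1}\int e^{-G/\lambda}|\zeta|/\lambda$, whose expectation is at least $\log Z(\lambda)-\log A$. The result follows.
\end{proof}

The last lemma provides the two link functions of the lower bound. Their moments are matched, as in \cite{LNS}, because the conditional law of $y$ given the first $r-1$ variables could otherwise tell them apart.

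\begin{lemma}\label{lem:pair}
Let $0\leq m\leq r$ and $J\geq1$. There are smooth convex functions $G_0,G_1$ of $(z,t)\in\R^m\times\R$, even in $t$ and equal outside a compact set, and positive constants $C,\varrho,\gamma$ depending only on $\beta,r,J$, such that the following holds for $\nu\in\{0,1\}$.
\begin{itemize}
\item[(i)] $G_\nu$ satisfies \eqref{eq:holder} with $C$ in place of $L$, and $|G_\nu(z,t)|\leq C\langle(z,t)\rangle^\beta$.
\item[(ii)] $G_\nu$ attains its minimum at a point $(z_\nu,0)$ with $\|z_\nu\|\leq1$. Moreover $|G_1(0)-G_0(0)|\geq\varrho$ and $|\min G_1-\min G_0|\geq\varrho$. If $m\geq1$, then $\sum_\nu(G_\nu(z,0)-\min G_\nu)\geq\varrho$ for all $z$.
\item[(iii)] $|G_\nu(z,t)-\langle z\rangle^\beta|\leq C\langle z\rangle^{-r}\langle t\rangle^\gamma$.
\item[(iv)] $\E G_0(z,Z)^j=\E G_1(z,Z)^j$ for all $z$ and all $j\leq J$, where $Z\sim\mathcal N(0,1)$.
\end{itemize}
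\end{lemma}

\begin{proof}
Let $\gamma\geq\beta+r$ be an even integer and let
\[
G_0(z,t)=\big(\langle z\rangle^\gamma+\langle t\rangle^\gamma\big)^{\beta/\gamma}.
\]
This is a convex function of $(\langle z\rangle,\langle t\rangle)$ with positive partial derivatives, and $\langle\cdot\rangle$ has a positive definite Hessian. Hence the Hessian of $G_0$ is positive definite everywhere. The polynomial in parentheses has degree $\gamma$ and is of order $\langle(z,t)\rangle^\gamma$. The derivatives of order $j$ of $G_0$ are therefore $O(\langle(z,t)\rangle^{\beta-j})$. Integrating this bound for $j=\ell+1$ along a segment shows that the derivatives of order $\ell$ are $(\beta-\ell)$-Hölder, which gives (i) for $G_0$. The concavity of $u\mapsto u^{\beta/\gamma}$ gives $0\leq G_0-\langle z\rangle^\beta\leq\langle z\rangle^{\beta-\gamma}\langle t\rangle^\gamma$, and thus (iii) for $G_0$.

Let $b_0,\dots,b_J$ be smooth, even, nonnegative and nonzero functions. We take $b_0$ supported in $[-1,1]$ and equal to $1$ near $0$, and $b_l$ supported in $\{l<|t|<l+1\}$ for $l\geq1$. Consider the equations in $\alpha_1,\dots,\alpha_J$
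\[
\E\Big(G_0(z,Z)+\sum_{l=0}^J\alpha_lb_l(Z)\Big)^j=\E G_0(z,Z)^j,\qquad1\leq j\leq J .
\]
At $\alpha=0$, their Jacobian matrix is $\big(j\,\E[G_0(z,Z)^{j-1}b_l(Z)]\big)_{1\leq j,l\leq J}$. It is invertible. Indeed, let $P$ be a polynomial of degree less than $J$ such that $\E[P(G_0(z,Z))b_l(Z)]=0$ for all $l\geq1$. Since $G_0$ is strictly increasing in $|t|$, $P$ has $J$ distinct roots, so $P=0$. By the implicit function theorem and compactness, the equations have a smooth solution $\alpha_l(z,\alpha_0)$ for $\|z\|<2$ and $|\alpha_0|$ small, with $\alpha_l(z,0)=0$.

Let $\chi$ be smooth, supported in the unit ball of $\R^m$ and equal to $1+z^{(1)}$ near $0$. If $m=0$, let $\chi=1$. For a small $\epsilon>0$, put
\[
G_1(z,t)=G_0(z,t)+\epsilon\chi(z)b_0(t)+\sum_{l=1}^J\alpha_l\big(z,\epsilon\chi(z)\big)b_l(t),
\]
the perturbation being zero for $\|z\|\geq1$. Then (iv) holds. The difference $G_1-G_0$ is smooth, has a fixed compact support and is $O(\epsilon)$ in the $C^2$ norm. So $G_1$ satisfies (i) and (iii), and it is strictly convex for $\epsilon$ small.

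Near the origin, $G_1=G_0+\epsilon\chi$. Hence $G_1(0)=G_0(0)+\epsilon$, the minimizer of $G_1$ is a point $(z_1,0)$ with $\|z_1\|=O(\epsilon)$, and $\min G_1=\min G_0+\epsilon+O(\epsilon^2)$. If $m\geq1$, then $\nabla G_1(0)\neq0$, so that $z_1\neq z_0=0$. The sum in (ii) is then continuous, positive and coercive, and thus bounded away from zero. Fixing $\epsilon$ proves (ii).
\end{proof}

\section{Appendix}

We state here the three classical results used in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:warren}{\rm[\cite{War68}, in the form given by \cite{GJ95}]}
Let $l\geq p$. A family of $l$ polynomials of degree at most $k$ in $p$ real variables takes at most $(8ekl/p)^p$ sign vectors in $\{-1,0,1\}^l$.
\end{lemma}

\begin{lemma}\label{lem:chain}{\rm[Theorems 8.1.6 and 8.3.18, \cite{Ver18}]}
Let $(\zeta_i)_{i\in I}$ be finitely many independent variables such that $\E e^{\lambda\zeta_i}\leq e^{\sigma^2\lambda^2/2}$ for all $\lambda\in\R$. Let $\mathcal A$ be a class of subsets of $I$ of VC dimension at most $p$, where $p\geq1$. There is an absolute constant $C$ such that, for all $t>0$, with probability at least $1-2e^{-t}$,
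\[
\sup_{A\in\mathcal A}\Big|\sum_{i\in A}\zeta_i\Big|\leq C\sigma\sqrt{(p+t)\,\#I}.
\]
\end{lemma}

\begin{lemma}\label{lem:vc}{\rm[Theorem 5.1, \cite{BBL}]}
Let $P_n$ be the empirical measure of $n$ i.i.d. points of law $P$. Let $\mathcal A$ be a class of sets having at most $S$ traces on any $2n$ points, and let $\epsilon_n=4\log(8nS)/n$. With probability at least $1-1/n$, for all $A\in\mathcal A$,
\[
|P_n(A)-P(A)|\leq\sqrt{\epsilon_n\max\{P_n(A),P(A)\}} .
\]
In particular, $P(A)/2\leq P_n(A)\leq2P(A)$ whenever $P(A)\geq4\epsilon_n$.
\end{lemma}

\end{document}
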